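# A Short Proof of Chaney-Type Optimality Conditions in Banach Spaces with a Continuous β-Smooth Bump Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a lower semi-continuous function bounded below on a Banach space with a Lipschitz β-smooth bump function, Chou, Li, Ng, and Shi proved a second-order necessary condition for a local minimum and a sufficient condition for a weak local strict minimum. We give a short, self-contained proof of both that uses no smooth variational principle. The required subderivatives come from the ordinary Ekeland principle on a countable product of balls. The β-smooth bump function need only be continuous, and the function need not be bounded below.

## 1. INTRODUCTION

Let $X$ be a real Banach space, $X^*$ its dual, and $B[x,r]$ the closed ball of radius $r$ about $x$. For a unit vector $u$, the notation $x_k\to_u x$ means that

$$x_k\ne x,\qquad x_k\to x,\qquad \frac{x_k-x}{\|x_k-x\|}\to u .$$

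Chaney [2, 3] obtained second-order optimality conditions for locally Lipschitz functions by following Clarke subgradients along such sequences; see also Huang and Ng [9]. Chou, Li, Ng, and Shi [4] extended these conditions to lower semi-continuous (l.s.c.) functions on spaces with a Lipschitz β-smooth bump function.

The difficulty in that extension is to find a small, exact subderivative near an approximate minimum point. In [4] a gauge is built from a series of bumps and inserted into the Li–Shi form [11] of the Borwein–Preiss principle [1]. The resulting smooth principle is then localized by a second perturbation. The shortest earlier route known to us, indicated in [4, Remark 3.6], localizes the Deville–Godefroy–Zizler principle [5] instead. Later refinements of these principles appear in [10, 12]. Penot [13] treats abstract subdifferentials, taking a weak sum rule as a hypothesis.

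Both routes in [4] produce a smooth function $g$ such that $f+g$ attains a minimum. This $g$ is a limit of smooth functions, and the Lipschitz bound on the bump keeps the limit smooth.

We construct no such function. We write the unknown point as the sum of a series and apply the ordinary Ekeland principle to the sequence of its terms, in a metric whose weights tend to zero. Each term then supplies an approximate subderivative *at the same point*, with errors tending to zero. These functionals form a Cauchy sequence, and their limit is an exact subderivative. The proof needs no gauge, category argument, differentiation of a series, or separate localization step.

Combining Ekeland's principle with the reciprocal of a bump to obtain approximate subderivatives is an idea of Ekeland and Lebourg [7]. The use of infinitely many shrinking scales is familiar from [1, 5, 12]. Our final rescaling (Corollary 3.1) and the deductions in Section 4 follow [4]. The contribution of this note is the proof of Theorem 3.2.

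## 2. β-SUBDIFFERENTIALS AND THE OPTIMALITY CONDITIONS

We use the notions of [4]. Fix a bornology $\beta$, that is, a covering of $X$ by bounded sets. If $f:X\to(-\infty,+\infty]$ is finite at $x$, its *β-subdifferential* $\partial_\beta f(x)$ consists of those $x^*\in X^*$ for which

$$\liminf_{t\downarrow0}\ \inf_{e\in S}\left(\frac{f(x+te)-f(x)}{t}-x^*(e)\right)\ge0\qquad\text{for all }S\in\beta .$$

If the expression in parentheses tends to $0$ uniformly on each $S\in\beta$, then $f$ is *β-differentiable* at $x$, and we write $f'(x)=x^*$. A function is *β-smooth* on an open set if it is β-differentiable at each of its points. The family $F$ of all bounded sets gives the Fréchet notions. A *bump function* is a nonzero real function on $X$ with bounded support.

Let $f(\bar x)$ be finite. The basic first-order condition is

$$\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)}{\|x-\bar x\|}\ge0. \tag{1}$$

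For a unit vector $u$, the Dini derivative

$$D_-f(\bar x;u)=\liminf_{t\downarrow0,\ u'\to u}\frac{f(\bar x+tu')-f(\bar x)}{t}$$

is the smallest limit in $[-\infty,+\infty]$ of the quotients $(f(x_k)-f(\bar x))/\|x_k-\bar x\|$ along sequences $x_k\to_u\bar x$. In particular,

$$D_-f(\bar x;u)\ge\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)}{\|x-\bar x\|}. \tag{2}$$

The set $\partial_{\beta u}f(\bar x)$ consists of the norm limits of sequences $x_k^*\in\partial_\beta f(x_k)$ with $x_k\to_u\bar x$. When it contains $0$, the Chaney derivative $f''_\beta(\bar x;0,u)$ is the infimum of

$$\liminf_{k\to\infty}\frac{f(x_k)-f(\bar x)}{\|x_k-\bar x\|^2} \tag{3}$$

over the sequences $x_k\to_u\bar x$ that admit $x_k^*\in\partial_\beta f(x_k)$ with $\|x_k^*\|\to0$. We write $\underline f''(\bar x;0,u)$ for the infimum of (3) over all sequences $x_k\to_u\bar x$. Thus $\underline f''\le f''_\beta$.

Finally, $\bar x$ is a *weak local strict minimum point* if for each unit vector $u$ there is $\delta_u>0$ such that

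$$f(\bar x+tw)>f(\bar x)\qquad\text{for } 0<t<\delta_u,\ \ w\in B[u,\delta_u]. \tag{4}$$

The next two theorems are Theorems 2.1 and 2.2 of [4], with "Lipschitz" weakened to "continuous" and with no lower bound on $f$.

**Theorem 2.1** (Necessary Condition). *Suppose that $X$ has a continuous β-smooth bump function. Let $f:X\to(-\infty,+\infty]$ be l.s.c., and let $\bar x$ be a local minimum point with $f(\bar x)$ finite. Then (1) holds, so by (2), $D_-f(\bar x;u)\ge0$ for every unit vector $u$. If $D_-f(\bar x;u)=0$ for a unit vector $u$, then $0\in\partial_{\beta u}f(\bar x)$ and*

$$0\le \underline f''(\bar x;0,u)\le f''_\beta(\bar x;0,u).$$

**Theorem 2.2** (Sufficient Condition). *Suppose that $X$ has a continuous β-smooth bump function. Let $f:X\to(-\infty,+\infty]$ be l.s.c. and finite at $\bar x$, and assume that*

(i) *condition (1) holds;*

(ii) *$f''_\beta(\bar x;0,u)>0$ for each unit vector $u$ with $D_-f(\bar x;u)=0$.*

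*Then $f$ has a weak local strict minimum at $\bar x$.*

We shall see that (i) ensures that the derivative in (ii) is defined.

The Dini subdifferential is $\partial^-f(x)=\{x^*\in X^*:x^*\le D_-f(x;\cdot)\text{ on }X\}$. Using it in place of $\partial_\beta f$ in the definitions above gives $\partial_u^-f(\bar x)$ and $f''_D(\bar x;0,u)$.

**Corollary 2.1.** *If $X$ has a Fréchet-smooth bump function, both theorems hold with $\partial_u^-f$ and $f''_D$ in place of $\partial_{\beta u}f$ and $f''_\beta$.*

**Corollary 2.2.** *Let $f:\mathbb R^n\to(-\infty,+\infty]$ be l.s.c. and finite at $\bar x$. Suppose that $D_-f(\bar x;u)\ge0$ for every unit vector $u$, and that $f''_D(\bar x;0,u)>0$ whenever equality holds. Then $f$ has a local strict minimum at $\bar x$.*

## 3. EKELAND'S PRINCIPLE ON A PRODUCT OF BALLS

We first turn the bump into a barrier.

**Proposition 3.1.** *If $X$ has a continuous β-smooth bump function, there is a continuous $\varphi:X\to[0,+\infty]$ such that $\varphi(0)=0$, $\varphi(x)=+\infty$ for $\|x\|\ge1$, and $\varphi$ is β-differentiable wherever it is finite.*

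*Proof.* Translate and rescale the bump $b$ so that $b(0)=1$ and $b(x)=0$ for $\|x\|\ge1$. Put $\varphi=(1/b-1)^2$, with value $+\infty$ where $b=0$. The chain rule applies where $b\neq0$, because $b(x+te)-b(x)=t\,b'(x)(e)+o(t)=O(t)$ uniformly for $e$ in each $S\in\beta$. ∎

Our only other tool is Ekeland's principle [6], a metric statement that involves no differentiability. We include its standard proof for completeness.

**Theorem 3.1** (Ekeland). *Let $(P,d)$ be a complete metric space. Let $\Phi:P\to(-\infty,+\infty]$ be l.s.c., bounded below, and finite at $a$. Then some $v\in P$ satisfies*

$$\Phi(v)+d(v,a)\le\Phi(a), \tag{5}$$

$$\Phi(w)+d(w,v)\ge\Phi(v)\qquad\text{for all }w\in P. \tag{6}$$

*Proof.* The set $T(x)=\{w:\Phi(w)+d(w,x)\le\Phi(x)\}$ is closed and contains $x$, and $w\in T(x)$ implies $T(w)\subseteq T(x)$. Starting from $a_0=a$, choose $a_{n+1}\in T(a_n)$ with $\Phi(a_{n+1})\le\inf_{T(a_n)}\Phi+2^{-n}$. All points of $T(a_{n+1})$ lie within $2^{-n}$ of $a_{n+1}$. Hence the nested sets $T(a_n)$ meet in a single point $v$. Then $v\in T(a)$ and $T(v)=\{v\}$. ∎

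The main step follows.

**Theorem 3.2.** *Suppose that $X$ has a continuous β-smooth bump function. Let $f:X\to(-\infty,+\infty]$ be l.s.c., and let $y\in X$ and $r,\varepsilon>0$ satisfy*

$$f(y)<\inf_{B[y,2r]}f+\varepsilon r. \tag{7}$$

*Then there are $z\in B[y,2r]$ and $z^*\in\partial_\beta f(z)$ with $f(z)\le f(y)$ and $\|z^*\|\le\varepsilon$.*

*Proof.* For $n\ge0$ put $r_n=2^{-n}r$ and $\varepsilon_n=2^{-n}\varepsilon$, and let

$$P=\prod_{n\ge0}B[0,r_n],\qquad d(v,w)=\sum_{n\ge0}\varepsilon_n\|v_n-w_n\|.$$

This metric is complete, and convergence in it is coordinatewise convergence. The map $w\mapsto y+\sum_n w_n$ sends $P$ into $B[y,2r]$. It is continuous because the series converges uniformly on $P$.

With $\varphi$ from Proposition 3.1, put $\varphi_0=0$ and $\varphi_n(x)=\varphi(x/r_n)$ for $n\ge1$. Define

$$\Phi(w)=f\Big(y+\sum_{n\ge0}w_n\Big)+\sum_{n\ge0}\varphi_n(w_n),\qquad w\in P.$$

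The last sum is the supremum of its continuous partial sums, so $\Phi$ is l.s.c. By (7), $\Phi$ is bounded below and $\Phi(0)=f(y)$ is finite.

Take $v$ from Theorem 3.1 with $a=0$, and set $z=y+\sum_n v_n$. By (5) and (7),

$$f(z)+\varepsilon\|v_0\|\le f(y)<f(z)+\varepsilon r .$$

Thus $f(z)\le f(y)$ and $\|v_0\|<r_0$. For $n\ge1$ we also have $\|v_n\|<r_n$, because $\varphi_n(v_n)$ is finite. So each coordinate of $v$ can be moved slightly in any direction without leaving $P$. Write

$$\Delta_n(h)=\varphi_n(v_n+h)-\varphi_n(v_n),\qquad p_n=-\varphi_n'(v_n)\in X^*.$$

*First, move two coordinates in opposite directions.* For $m\ne n$ and small $h$, replace $v_n$ by $v_n+h$ and $v_m$ by $v_m-h$. The argument of $f$ does not change, so (6) gives

$$\Delta_n(h)+\Delta_m(-h)+(\varepsilon_n+\varepsilon_m)\|h\|\ge0 .$$

Put $h=te$, divide by $t$, and let $t\downarrow0$. Since $e\in X$ is arbitrary, we get $\|p_n-p_m\|\le\varepsilon_n+\varepsilon_m$. Hence $(p_n)$ converges in norm to some $z^*\in X^*$, and

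$$\|p_n-z^*\|\le\varepsilon_n\qquad(n\ge0). \tag{8}$$

Since $p_0=0$, this includes $\|z^*\|\le\varepsilon$.

*Next, move one coordinate.* Replacing only $v_n$ by $v_n+h$ in (6) gives, for small $h$,

$$f(z+h)-f(z)\ge-\Delta_n(h)-\varepsilon_n\|h\| .$$

Let $S\in\beta$, say $S\subseteq B[0,M]$. For fixed $n$, the quotient $-\Delta_n(te)/t$ tends to $p_n(e)$ uniformly on $S$. Therefore, by (8),

$$\liminf_{t\downarrow0}\ \inf_{e\in S}\left(\frac{f(z+te)-f(z)}{t}-z^*(e)\right)\ge-2M\varepsilon_n .$$

The left side does not depend on $n$, so it is nonnegative. Thus $z^*\in\partial_\beta f(z)$. ∎

*Remark 3.1.* Up to constants, the statement of Theorem 3.2 is known for Lipschitz bumps (compare [4, Theorem 3.3]). For $\beta=F$ it is also known without the Lipschitz assumption, through Asplund space theory and separable reduction [7, 8]. We do not know an earlier source for a general bornology and a merely continuous bump.

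**Corollary 3.1.** *Let $X$ and $f$ be as in Theorem 3.2, with $f(\bar x)$ finite, and suppose that (1) holds. Let $x_k\to_u\bar x$, put $t_k=\|x_k-\bar x\|$, and assume that*

$$\limsup_{k\to\infty}\frac{f(x_k)-f(\bar x)}{t_k}\le0. \tag{9}$$

*Then there are $z_k$ and $z_k^*\in\partial_\beta f(z_k)$, defined for large $k$, such that $z_k\to_u\bar x$, $\|z_k^*\|\to0$, and $f(z_k)\le f(x_k)$.*

*Proof.* Since $B[x_k,t_k]\subseteq B[\bar x,2t_k]$, conditions (1) and (9) give

$$0\le\eta_k:=\frac1{t_k}\Big(f(x_k)-\inf_{B[x_k,t_k]}f\Big)\longrightarrow0 .$$

Put $\alpha_k=\sqrt{\eta_k}+1/k$. Once $2\alpha_k\le1$, condition (7) holds with $y=x_k$, $r=\alpha_kt_k$, and $\varepsilon=\alpha_k$. Theorem 3.2 gives $z_k$ and $z_k^*\in\partial_\beta f(z_k)$ with

$$f(z_k)\le f(x_k),\qquad\|z_k^*\|\le\alpha_k,\qquad\|z_k-x_k\|\le2\alpha_kt_k .$$

The last estimate shows that $(z_k-\bar x)/t_k\to u$, so $z_k\to_u\bar x$. ∎

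## 4. PROOFS OF THE OPTIMALITY CONDITIONS

If $D_-f(\bar x;u)=0$, then some sequence $x_k\to_u\bar x$ satisfies (9). Under (1), Corollary 3.1 therefore gives

$$D_-f(\bar x;u)=0\quad\Longrightarrow\quad0\in\partial_{\beta u}f(\bar x). \tag{10}$$

In particular, the derivative in Theorem 2.2(ii) is defined.

*Proof of Theorem 2.1.* Local minimality gives (1), and hence (10). It also makes every quantity (3) nonnegative, so $0\le\underline f''(\bar x;0,u)\le f''_\beta(\bar x;0,u)$. ∎

*Proof of Theorem 2.2.* Suppose that, for some unit vector $u$, no $\delta_u$ satisfies (4). Then there is a sequence $x_k\to_u\bar x$ with $f(x_k)\le f(\bar x)$. This sequence satisfies (9), and with (1) and (2) it shows that $D_-f(\bar x;u)=0$.

The sequence $(z_k)$ of Corollary 3.1 is admissible in the definition of $f''_\beta(\bar x;0,u)$, and $f(z_k)\le f(\bar x)$. Hence $f''_\beta(\bar x;0,u)\le0$, contrary to (ii). ∎

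*Proof of Corollary 2.1.* A Fréchet-smooth bump is continuous, so both theorems apply with $\beta=F$. Since $\partial_Ff(x)\subseteq\partial^-f(x)$, we have $\partial_{Fu}f(\bar x)\subseteq\partial_u^-f(\bar x)$. Under (1), each unit vector $u$ with $D_-f(\bar x;u)=0$ therefore satisfies $0\in\partial_u^-f(\bar x)$ by (10), and

$$\underline f''(\bar x;0,u)\le f''_D(\bar x;0,u)\le f''_F(\bar x;0,u).$$

The first inequality transfers Theorem 2.1, and the second transfers Theorem 2.2. ∎

*Proof of Corollary 2.2.* In $\mathbb R^n$, every sequence $x_k\to\bar x$ with $x_k\neq\bar x$ has a subsequence converging in some direction. Thus the hypothesis on $D_-f$ implies (1), and a weak local strict minimum is a local strict minimum. Since $\mathbb R^n$ has a Fréchet-smooth bump function, Corollary 2.1 applies. ∎

*Remark 4.1.* Weak local minimum points, defined by (4) with $\ge$ in place of $>$, are also considered in [4]. At such a point, all conclusions of Theorem 2.1 other than (1) remain valid. Indeed, if $x_k\to_u\bar x$, then $f\ge f(\bar x)$ on $B[x_k,\delta_ut_k/2]$ for large $k$. So $D_-f(\bar x;u)$ and all the quantities (3) are nonnegative. To obtain (10), define $\eta_k$ in the proof of Corollary 3.1 using these balls, and take $k$ so large that $2\alpha_k\le\delta_u/2$.
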